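# Condensation in Mirror Flow for Shallow Neural Networks with Scaled Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Montúfar showed that mirror flow with a sufficiently flat scaled potential trains a wide shallow network lazily and returns the solution of a variational problem. We ask what the network learns when that problem has no solution, which can happen if the potential $\phi$ has bounded slope. For ReLU and absolute value networks with all layers trained, we show that training is lazy on every data set in dimension $d$ if and only if $\int_0^\infty(\phi'(\infty)-\phi'(\alpha))^d\,d\alpha=\infty$. Otherwise a bounded number of neurons can acquire output weights of order one. Under an explicit condition on the data, the network then solves a relaxed problem whose solutions can have kinks. Beyond this condition, a deterministic implicit bias need not exist. For an open set of labels at three inputs, a single neuron moves its breakpoint by a distance of order one, and the learned function remains random at infinite width, although the initial function is zero.

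## 1 Introduction

Descriptions of the implicit bias of wide networks usually rest on a law of large numbers. Each neuron contributes little, sums over neurons become integrals, and the trained function solves a problem determined by the data and the initialization distribution.

Liang and Montúfar (2025) obtained such a description for mirror flow with *scaled potentials* $\Phi(\theta)=n^{-2}\sum_j\phi(n(\theta_j-\hat\theta_j))$, where $n$ is the width. If $\phi$ is sufficiently close to a quadratic, every parameter moves by $O(1/n)$. A univariate network with absolute value activation then learns the interpolant minimizing $\int D_\phi(h''/2p,0)\,p\,dx$, where $p$ is the density of the initial biases and $D_\phi$ is the Bregman divergence.

This functional makes sense for every strictly convex $\phi$. However, for potentials such as $\sqrt{1+\alpha^2}-1$ and $\log\cosh\alpha$, its infimum over interpolants need not be attained. The network can still be trained, and we study what it learns.

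We find three regimes. In the first, training is lazy. In the second, part of the output layer *condenses* onto a few neurons while the features stay fixed. In the third, a condensed neuron moves its feature. The outcome then depends on that neuron's initial position at scale $1/n$, so the law of large numbers fails. All three regimes occur with the same parametrization, initialization, potential and learning rate.

### 1.1 Contributions

- We give a necessary and sufficient condition for lazy training on a given data set. We also determine which potentials of bounded slope are lazy on all data sets in dimension $d$ (Theorem 2).
- We characterize the implicit bias outside the lazy regime, under an explicit condition, by a variational problem on measures (Theorem 3). It covers open sets of labels with arbitrarily large kinks (Proposition 6).
- We exhibit an open set of labels for which the trained function has no deterministic infinite width limit, and we identify the random function that it approaches (Theorem 5).

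### 1.2 Related works

**Implicit bias of mirror descent.** For linear regression, mirror descent selects the Bregman projection of the initialization (Gunasekar et al., 2018). Azizan et al. (2022) give a local version for nonlinear models. The closest work is Liang and Montúfar (2025). Their general sufficient condition for laziness covers only small labels when $\phi'$ is bounded. Jacobs and Montúfar (2026) study margin maximization and feature learning for surjective mirror maps. We use a version of their balance equation.

**Singular solutions of entropy minimization.** It is classical that functionals of linear growth must be relaxed to measures, and that solutions of moment problems can have singular parts (Goffman and Serrin, 1964; Rockafellar, 1971; Borwein and Lewis, 1993; Léonard, 2008). The role of the dimension is familiar from Burg entropy estimation and from Bose–Einstein condensation. Our relaxed functional and its optimality conditions come from this theory. Our contribution concerns the nonconvex training dynamics. Celentano et al. (2021) use duality to pass to infinite width for fixed random features and superlinear penalties.

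**Sparse dynamics and exceptional neurons.** Mirror flows for quadratic losses have singular limits in which a coordinate activates when its dual variable reaches a barrier (Pesme and Flammarion, 2023; Berthier and Pillaud-Vivien, 2026). Like the latter work, we describe a limit by a subgradient flow. Using posterior sampling and methods of statistical physics, Baglioni et al. (2026) find a few condensed units in Bayesian networks whose width is proportional to the sample size. Individual units also survive the infinite width limit under heavy-tailed priors (Neal, 1996). Here the data set is fixed and the initialization is bounded. Our use of "condensation" differs from the alignment of input weights studied by Luo et al. (2021).

## 2 Problem Setup

We consider networks
$$
f(x,\theta)=\sum_{k=1}^n a_k\,\sigma(w_k^Tx-b_k)+a_0,\qquad x\in\mathbb R^d,
$$
where $\sigma$ is the ReLU or the absolute value. We call $z_k=(w_k,b_k)$ the hidden parameters. Their initial values $\hat z_1,\hat z_2,\dots$ are independent samples from $\mu=\mathrm{Unif}(\mathbb S^{d-1})\otimes p(b)\,db$ on $Z=\mathbb S^{d-1}\times[-B,B]$. Here $B>1$, and $p$ is even, continuous and positive on $[-B,B]$. The output weights and the output bias start at zero.

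A data set consists of distinct inputs $x_1,\dots,x_m$ with $\|x_i\|\le B$ and labels $y\in\mathbb R^m$. The residual is $r=(y_i-f(x_i,\theta))_{i}$ and the loss is $L=\frac12\|r\|^2$.

**Assumption 1.** The potential is $\Phi(\theta)=n^{-2}\sum_j\phi(n(\theta_j-\hat\theta_j))$, where $\phi\in C^2(\mathbb R)$ is even, $\phi(0)=0$, $\phi''$ is positive and bounded, and $\phi'(\infty)=1$.

Assumption 1 is in force throughout. Let $g=(\phi')^{-1}:(-1,1)\to\mathbb R$ and $\phi^*(u)=\int_0^ug$. All parameters follow the mirror flow $\dot\theta=-\frac1n(\nabla^2\Phi)^{-1}\nabla L$. In the dual variables $u=\phi'(n(\theta-\hat\theta))$, it reads
$$
\dot u=-\nabla L(\theta),\qquad \theta=\hat\theta+g(u)/n. \tag{1}
$$
We interpret (1) as a differential inclusion in which $\sigma'(0)$ may take any value in $\partial\sigma(0)$. Our results hold for every measurable choice of maximal solutions.

Define
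$$
\psi(z)=(\sigma(w^Tx_i-b))_{i=1}^m,\qquad M_\lambda(z)=\lambda\cdot\psi(z),\qquad P=\{\lambda\in\mathbb R^m:\max_Z|M_\lambda|\le1\}.
$$
Suppose that $\lambda\in P$, that $|M_\lambda|<1$ almost everywhere, and that $g(M_\lambda)\in L^1(\mu)$. Let $\mathcal S(\lambda)$ be the set of measures $g(M_\lambda)\mu+\nu$, where $\nu$ is a finite signed measure whose positive and negative parts are carried by $\{M_\lambda=1\}$ and $\{M_\lambda=-1\}$, respectively. We call $\nu$ the *condensate*. For all other $\lambda$, put $\mathcal S(\lambda)=\emptyset$. Write
$$
G(\lambda)=\int g(M_\lambda)\psi\,d\mu,\qquad \mathcal Y(\lambda)=\Big\{\int\psi\,d\rho:\rho\in\mathcal S(\lambda)\Big\}.
$$

The *limit flow* is the Lipschitz curve $\bar\lambda$ in $\mathbb R^m$ satisfying
$$
\bar\lambda(0)=0,\qquad \bar r:=\dot{\bar\lambda},\qquad y-\bar r(t)\in\mathcal Y(\bar\lambda(t))\quad\text{for a.e. }t. \tag{2}
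$$
By Proposition 9, it exists, is unique, and converges to a point $\lambda^*$. The total variation of its condensate is $N(t)=\bar\lambda\cdot(y-\bar r-G(\bar\lambda))$.

## 3 Main Results

### 3.1 A criterion for lazy training

Let $\Delta_n=\sup_t\|\theta(t)-\hat\theta\|_\infty$. We call training *lazy* if $\Delta_n=O(1/n)$ almost surely. Put
$$
I_d(\phi)=\int_0^\infty(1-\phi'(\alpha))^d\,d\alpha .
$$

**Theorem 2 (Criterion for lazy training).**

1. Training on a given data set is lazy if and only if $\sup_t\max_Z|M_{\bar\lambda(t)}|<1$.
2. If $I_d(\phi)=\infty$, training is lazy on every data set in $\mathbb R^d$.
3. If $I_d(\phi)<\infty$, there is a data set of $2d+1$ points for which
$$
\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P(\Delta_n\le\delta)=0 .
$$
For this data set, the infimum of $\int\phi(\alpha)\,d\mu$ subject to $\int\alpha\psi\,d\mu=y$ is attained neither in $C(Z)$ nor in $L^1(\mu)$.

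The integral $I_d(\phi)$ measures how much output weight the neurons near a maximum of $M_\lambda$ can supply collectively. If this amount is finite, any excess has to be supplied by individual neurons.

### 3.2 Implicit bias in the condensed regime

For a finite signed measure $\rho=\alpha\mu+\nu$ on $Z$ with $\nu\perp\mu$, consider the relaxed problem
$$
\min_\rho\ \int\phi(\alpha)\,d\mu+\|\nu\|_{\rm TV}\qquad\text{s.t.}\quad\int\psi\,d\rho=y. \tag{3}
$$
A condensed neuron receives a gradient of order one in its hidden parameters. We bound its accumulated gradient by
$$
\Gamma(y)=B\int_0^\infty N(t)\,\|\bar r(t)\|_1\,dt .
$$

**Theorem 3 (Implicit bias with a condensate).** Suppose $\Gamma(y)<1$. Almost surely, for all large $n$, the flow exists for all time, its loss decays exponentially, and its parameters converge. The hidden parameters and the output bias move by $O(1/n)$. The measures $\sum_ka_k(\infty)\delta_{z_k(\infty)}$ are bounded in total variation, and each of their weak limit points solves (3).

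If $d=1$, the following also hold.

1. There are sets $\mathcal K_n$ of $O_p(1)$ neurons such that $\sum_{k\notin\mathcal K_n}a_k(\infty)\delta_{z_k(\infty)}\to g(M_{\lambda^*})\mu$ weakly.
2. On $[\min_i x_i,\max_i x_i]$, the trained function converges uniformly to $h_1+h_2$. Here $h_1(x)=\int g(M_{\lambda^*})\sigma(wx-b)\,d\mu$, and $h_2$ is the linear spline through the points $(x_i,y_i-h_1(x_i))$.
3. For the absolute value activation, this limit is the restriction of a solution of
$$
\min_h\ \int_{-B}^B\phi\Big(\frac{h''_{\rm ac}}{2p}\Big)p\,dx+\frac12\|h''_{\rm s}\|_{\rm TV}\qquad\text{s.t.}\quad h(x_i)=y_i. \tag{4}
$$
The minimum is over $h(x)=\int_{[-B,B]}|x-b|\,d\rho(b)$, and $h''_{\rm ac}$ and $h''_{\rm s}$ are the absolutely continuous and singular parts of $h''$.

The first term in (4) is the functional of Liang and Montúfar. The second charges each kink half the size of its jump in slope.

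**Remark 4 (Slower hidden layers).** If the learning rate of the hidden layer is multiplied by a constant $\tau\ge0$, the same proof works whenever $\tau\Gamma(y)<1$. Thus (3) describes the implicit bias on every data set for a suitable $\tau>0$ independent of the width.

### 3.3 A random implicit bias

Take $d=1$, the absolute value activation, $B=2$ and inputs $(-1,0,2)$. Replacing $(w_k,b_k)$ by $\hat w_k(w_k,b_k)$, we may assume that every $\hat w_k=1$.

Let $D(b)=\max\{b,-9b\}/10$. Call the neuron $k_n\le n$ minimizing $D(\hat b_k)$ the *leader*, and put $\zeta_n=n\hat b_{k_n}$. For $\varepsilon\in(0,1/2)$, define the event
$$
E_n=\big\{|\zeta_n|\ge\varepsilon\ \text{ and }\ D(\hat b_{k_n})\le(1-\varepsilon)D(\hat b_k)\text{ for all other }k\le n\big\}.
$$
The points $n\hat b_k$ converge to a Poisson process of intensity $p(0)$. Hence $\zeta_n$ has an asymmetric two-sided exponential limit law. Since the ratio of the first two arrival times of a Poisson process is uniform, $\liminf_n\mathbb P(E_n)\ge1-(1+2p(0))\varepsilon$.

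**Theorem 5 (Failure of the law of large numbers).** In this setting, suppose also that $\phi''(\alpha)=O(|\alpha|^{-3})$. For each $\varepsilon\in(0,1/2)$ there is $s_0$ such that the following holds whenever $s\ge s_0$ and $\|y-s(6,-5,2)\|\le1$. There is a continuous family of interpolants
$$
h_\zeta(x)=\int_{-2}^2g(M_{\lambda_\zeta}(1,b))\,|x-b|\,p(b)\,db+a_\zeta|x-b_\zeta|-A_\zeta|x+2|,\qquad\zeta\in\mathbb R,
$$
constructed in Appendix C.1, with these properties.

1. For every $\delta>0$, the probability that $E_n$ holds and the flow does not converge to a network with $\sup_{|x|\le2}|f(x,\theta(\infty))-h_{\zeta_n}(x)|\le\delta$ tends to zero.
2. We have $a_\zeta=\frac{63}8s+O(1)$ and $b_\zeta=\frac{10}{63}+O(1/s)$. The term $a_\zeta|x-b_\zeta|$ is contributed by the leader alone.
3. The functions $h_\zeta$ with $\zeta\le0$ are pairwise distinct on $[-1,2]$, and $h_\zeta=h_0$ for $\zeta\ge0$.

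In particular, the trained function does not converge in probability to any deterministic function.

The kink at $b_\zeta$ is not at a training input, so $h_\zeta$ does not solve (4). The last assertion also rules out every other deterministic variational problem with a unique solution. The randomness comes from the distance, of order $1/n$, between one initial breakpoint and the input $0$.

### 3.4 General framework for the proof of the main results

**Dual description.** Let $\lambda_n(t)=\int_0^tr$. While the hidden parameters move little, the dual variable of $a_k$ is close to $M_{\lambda_n}(\hat z_k)$. Dual variables lie in $(-1,1)$, so $\lambda_n$ is asymptotically confined to $P$. A condensate is the reaction of this constraint (Appendix A).

**Control of the hidden layer.** Hidden parameters move by $O(1/n)$ unless their own dual variables approach $\pm1$. The condition $\Gamma<1$ prevents this, even for condensed neurons (Appendix B).

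**The second barrier.** In Theorem 5, the dual variable of the leader's bias does approach $1$. It grows about eleven times faster while the breakpoint is to the left of $0$, so its arrival time depends on $\zeta_n$. After that time, the leader absorbs two components of the residual. The corresponding components of $\lambda_n$ stop changing, and all other output weights retain a record of the arrival time (Appendix C).

## 4 Examples

If $1-\phi'(\alpha)\asymp\alpha^{-q}$, then training is lazy on all data exactly when $d\le1/q$. Thus $\phi(\alpha)=|\alpha|-\log(1+|\alpha|)$ is always lazy in dimension one and can condense in every higher dimension. The potentials $\sqrt{1+\alpha^2}-1$ and $\log\cosh\alpha$ can condense in every dimension, and both satisfy the hypothesis of Theorem 5.

The condition in Theorem 3 does not force the condensate to be small.

**Proposition 6 (Large kinks).** Suppose $I_1(\phi)<\infty$. Take the absolute value activation and inputs $(-B,0,B)$. For every $R>0$, there is a nonempty open set of labels on which $\Gamma<1$ and the solution of (4) has a jump in slope larger than $R$ at $0$. On this set, $h''_{\rm ac}(x)=2p(x)\,g(1-2|x|/B)$.

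The proof is in Appendix D.

## 5 Conclusion

For scaled potentials of bounded slope, a single integral decides whether wide networks always train lazily. When they do not, a few neurons can carry a part of the function of order one. The implicit bias is variational as long as these neurons keep their features. Once one of them moves, the learned function can remain random at infinite width.

**Limitations and future work.** We proved only that $\Gamma<1$ is sufficient for the conclusion of Theorem 3. Theorem 5 treats one configuration of inputs, and we do not classify the third regime for general data. All results concern continuous time and zero initial output weights. The assumption $B>1$ keeps the output bias from condensing.

## References

- N. Azizan, S. Lale, B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models. *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.
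- P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli, P. Rotondo. Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks. arXiv:2612.35680, 2026.
- R. Berthier, L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.
- J. Borwein, A. Lewis. Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.*, 1993.
- H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- M. Celentano, T. Misiakiewicz, A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.
- C. Goffman, J. Serrin. Sublinear functions of measures and variational integrals. *Duke Math. J.*, 1964.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
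- T. Jacobs, G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.
- C. Léonard. Minimization of entropy functionals. *J. Math. Anal. Appl.*, 2008.
- S. Liang, G. Montúfar. Implicit bias of mirror flow for shallow neural networks in univariate regression. *ICLR*, 2025. arXiv:2410.03988.
- T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. *JMLR*, 2021.
- R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- R. T. Rockafellar. Integrals which are convex functionals, II. *Pacific J. Math.*, 1971.

# Appendix

- Appendix A: The limit flow
- Appendix B: Proofs of Theorems 2 and 3
- Appendix C: Proof of Theorem 5
- Appendix D: Proof of Proposition 6

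We fix a realization for which $\mu_n=\frac1n\sum_k\delta_{\hat z_k}\to\mu$ weakly and the countably many strong laws of large numbers used below hold. The arguments are then deterministic and apply along subsequences. We write $u_k^a$ for the dual variable of $a_k$, call the dual variables of the $z_k$ the *hidden duals*, and put $\rho_n=\sum_{k\ge1}a_k\delta_{z_k}$. All estimates are for sufficiently large $n$.

## A The limit flow

**Lemma 7.** The map $\lambda\mapsto\|M_\lambda\|_\infty=\max_Z|M_\lambda|$ is a norm. There are $c,\delta_0>0$ such that
$$
\|r(t)\|\le e^{-c(t-t')}\|r(t')\|\qquad(t\ge t') \tag{5}
$$
as long as all but at most one of the $z_k$ are within $\delta_0$ of $\hat z_k$. Moreover, every solution satisfies
$$
\int_0^t\|r\|^2=y\cdot\lambda_n(t)-\frac1n\sum_{k=0}^n\phi^*(u_k^a(t)). \tag{6}
$$

*Proof.* Suppose $M_\lambda=0$ on $Z$. If $d\ge2$, choose $w$ so that the numbers $w^Tx_i$ are distinct and lie in $(-B,B)$. The kinks of $M_\lambda(w,\cdot)$ force $\lambda=0$. If $d=1$, this argument handles the inputs in $(-B,B)$, and evaluation at $(\pm1,-B)$ handles the inputs $\pm B$.

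By the chain rule, $\dot r=-Hr$ almost everywhere, where
$$
H=\frac1n\sum_jg'(u_j)J_jJ_j^T,\qquad J_j=(\partial_{\theta_j}f(x_i,\theta))_i. \tag{7}
$$
The value of $\sigma'(0)$ does not affect this, because an absolutely continuous function has zero derivative almost everywhere on its zero set. Since $g'\ge1/\sup\phi''$, the matrix $H$ dominates a multiple of $\frac1n\sum_k\psi(z_k)\psi(z_k)^T$. The matrix $\int\psi\psi^Td\mu$ is positive definite, and (5) follows.

Finally, the derivative of $\frac1n\sum_{k\ge0}\phi^*(u_k^a)$ is $\sum_{k\ge0}a_k\dot u_k^a=r\cdot(y-r)$. This gives (6). ∎

**Lemma 8.** Consider a sequence of network states and vectors $\lambda_n$ such that
$$
\max_{k\ge1}\big(|u_k^a-M_{\lambda_n}(\hat z_k)|+\|z_k-\hat z_k\|\big)\to0 .
$$
Then $\|M_{\lambda_n}\|_\infty\le1+o(1)$. If $\int\psi\,d\rho_n$ is bounded, so is $\|\rho_n\|_{\rm TV}$. If in addition $\lambda_n\to\lambda$ and $\rho_n\to\rho$ weakly, then $\rho=g(M_\lambda)\mu+\nu\in\mathcal S(\lambda)$ and $\limsup_n\max_{k\ge1}|a_k|\le\|\nu\|_{\rm TV}$.

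*Proof.* The $\hat z_k$ become dense in $Z$, and $\mathrm{Lip}(M_\lambda)\le C\|M_\lambda\|_\infty$ by Lemma 7. Together with $|u_k^a|<1$, this proves the first claim.

The inequality $|g(u)|\le2ug(u)+g(1/2)$ gives
$$
\sum_{k\ge1}|a_k|\le2\lambda_n\cdot\int\psi\,d\rho_n+o(1)\sum_{k\ge1}|a_k|+g(1/2),
$$
which proves the second.

On compact subsets of $\{|M_\lambda|<1\}$, we have $na_k-g(M_\lambda(\hat z_k))\to0$ uniformly. Hence $\rho=g(M_\lambda)\mu$ on this open set. For each small $\eta>0$,
$$
\liminf_n\sum_k|a_k|\ge g(1-2\eta)\,\mu(|M_\lambda|>1-\eta).
$$
Letting $\eta\to0$ shows that $\mu(|M_\lambda|=1)=0$. Near $\{M_\lambda=\pm1\}$ the weights $a_k$ have sign $\pm$, so $\rho\in\mathcal S(\lambda)$.

Neurons with $|M_\lambda(\hat z_k)|<1-\eta$ have weights $O(1/n)$. By the sign property, the absolute weights of the remaining neurons sum to at most $|\rho|(|M_\lambda|\ge1-\eta)+o(1)$. Letting $\eta\to0$ proves the last claim. ∎

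Let $F(\lambda)=\int\phi^*(M_\lambda)\,d\mu$ on $P$ and $F=+\infty$ elsewhere. This function is convex and lower semicontinuous. The tangent inequality for $\phi^*$ and the sign condition on $\nu$ give $\mathcal Y(\lambda)\subset\partial F(\lambda)$. The set $\mathcal Y(\lambda)$ is convex, and it is closed because $\|\nu\|_{\rm TV}=\lambda\cdot\int\psi\,d\nu$.

We use the following chain rule (Brézis, 1973, Lemma 3.3). If $\lambda\in W^{1,2}(0,T)$, $\xi\in L^2(0,T)$ and $\xi(t)\in\partial F(\lambda(t))$ almost everywhere, then $F\circ\lambda$ is absolutely continuous with derivative $\xi\cdot\dot\lambda$. Thus every solution of (2) satisfies
$$
\int_0^T\|\bar r\|^2=y\cdot\bar\lambda(T)-F(\bar\lambda(T)). \tag{8}
$$

**Proposition 9.** Equation (2) has a unique Lipschitz solution. It satisfies $\|\bar r(t)\|\le\|y\|e^{-ct}$ almost everywhere, $\mathcal S(\bar\lambda(t))\ne\emptyset$ for every $t$, and $y\in\mathcal Y(\lambda^*)$.

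Suppose the network flow exists on $[0,\tau_n)$, where $\tau_n\le\infty$, and that $\max_k\|z_k-\hat z_k\|\le\delta_n\to0$ there. Then:

1. On this interval, $|u_k^a-M_{\lambda_n}(\hat z_k)|\le C\delta_n$ for $k\ge1$, $|a_0|\le C/n$, and $\sum_k|a_k|\le C$.
2. We have $\int_0^{\tau_n}\|r-\bar r\|\to0$. In particular, $\lambda_n-\bar\lambda\to0$ uniformly.
3. We have $\limsup_nB\int_0^{\tau_n}\max_k|a_k|\,\|r\|_1\le\Gamma(y)$.

*Proof.* We have $\dot u_k^a=r\cdot\psi(z_k)$, and $\int\|r\|\le\|y\|/c$ by (5). This gives the first bound in item 1. For either activation and any unit vector $w$,
$$
u_0^a=\lambda_n\cdot\mathbf 1=\frac{M_{\lambda_n}(w,-B)+M_{\lambda_n}(-w,-B)}{2B}.
$$
Lemma 8, applied at arbitrary sequences of times, gives $|u^a_0|\le1/B+o(1)$. Hence $a_0=O(1/n)$. Then $\int\psi\,d\rho_n=y-r-a_0\mathbf 1$ is bounded, and Lemma 8 completes item 1.

Pass to a subsequence on which $\tau_n\to\tau$, $\lambda_n\to\lambda$ locally uniformly on $[0,\tau)$, and $r\rightharpoonup\dot\lambda$ in $L^2_{\rm loc}$. By Lemma 8, the distance from $y-r(t)$ to the closed convex set $\mathcal Y(\lambda(t))$ tends to zero for each $t<\tau$. Mazur's lemma shows that $\lambda$ solves (2) on $[0,\tau)$. Monotonicity of $\partial F$ gives uniqueness.

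These arguments also apply when the hidden layer is frozen. In that case item 1 allows $\tau_n=\infty$, which gives existence on $[0,\infty)$. The stated properties of $\bar\lambda$ follow from (5) and from Lemma 8, applied at fixed times and at times tending to infinity.

For $T<\tau$, truncating $\phi^*$ shows that $\liminf_n\frac1n\sum_k\phi^*(u_k^a(T))\ge F(\bar\lambda(T))$. By (6) and (8),
$$
\limsup_n\int_0^T\|r\|^2\le\int_0^T\|\bar r\|^2 .
$$
The weak convergence is therefore strong. The exponential bounds control the remaining times, and item 2 follows.

Along a further subsequence, $r(t)\to\bar r(t)$ for almost every $t<\tau$. At such a time, every weak limit point of $\rho_n(t)$ has a condensate of total variation $N(t)$. Lemma 8 and Fatou's lemma, with dominating function $Ce^{-ct}$, give item 3. ∎

A solution with bounded parameters that satisfies (5) is global and converges. Indeed, $\dot u$ is integrable and $u$ stays in a compact subset of the open cube.

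## B Proofs of Theorems 2 and 3

Small balls of radius $\varrho$ in $Z$ have $\mu$-measure comparable to $\varrho^d$. For $z_0\in Z$ and $\kappa>0$, the layer cake formula gives
$$
\int g\big((1-\kappa\|z-z_0\|)_+\big)\,d\mu=\int_0^\infty\mu\big(\kappa\|z-z_0\|<1-\phi'(\alpha)\big)\,d\alpha. \tag{9}
$$
This is finite if and only if $I_d(\phi)<\infty$. Since $M_\lambda$ is Lipschitz, we obtain
$$
\mathcal S(\lambda)\ne\emptyset\ \text{ and }\ \|M_\lambda\|_\infty=1\quad\Longrightarrow\quad I_d(\phi)<\infty. \tag{10}
$$

**Lemma 10.** If $y\in\mathcal Y(\lambda)$, the solutions of (3) are exactly the feasible elements of $\mathcal S(\lambda)$, and $\lambda=\lambda^*$. The minimum in (3) equals the infimum over feasible measures $\alpha\mu$ with $\alpha\in C(Z)$.

*Proof.* For feasible $\rho=\alpha\mu+\nu$, the Fenchel–Young inequality gives
$$
\int\phi(\alpha)\,d\mu+\|\nu\|_{\rm TV}\ge\int M_\lambda\,d\rho-F(\lambda)=\lambda\cdot y-F(\lambda).
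$$
Equality holds exactly when $\rho\in\mathcal S(\lambda)$. Thus the solutions determine $g(M_\lambda)$, and hence $\lambda$.

For the last claim, approximate $\alpha$ in $L^1$ by continuous functions. Approximate $\nu$ weakly by continuous densities of $L^1$ norm at most $\|\nu\|_{\rm TV}$. Restore the constraints by adding a vanishing linear combination of the coordinates of $\psi$. Since $\phi$ is 1-Lipschitz, the cost increases by at most $o(1)$. ∎

**Lemma 11.** Suppose that $Z^*=\{|M_{\lambda^*}|=1\}$ is finite and nonempty, and that
$$
1-|M_{\lambda^*}(z)|\ge\kappa\operatorname{dist}(z,Z^*)\qquad(z\in Z) \tag{11}
$$
for some $\kappa>0$. Fix $C_0$. There are sets $\mathcal K_n$ of size $O_p(1)$ with the following property. Along any subsequence on which the hidden parameters move by at most $C_0/n$ for all time,
$$
\sum_{k\notin\mathcal K_n}a_k(\infty)\delta_{z_k(\infty)}\to g(M_{\lambda^*})\mu .
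$$

*Proof.* Put $d_k=\operatorname{dist}(\hat z_k,Z^*)$ and $\varrho_n=\max_{z^*\in Z^*}\min_k\|\hat z_k-z^*\|$. We work at $t=\infty$. Consider $z^*\in Z^*$, say with $M_{\lambda^*}(z^*)=1$, and let $j$ be its nearest neuron. The Lipschitz constant of $M_{\lambda_n}-M_{\lambda^*}$ tends to zero. For $\hat z_k$ in a fixed small neighborhood of $z^*$, Proposition 9 and (11) therefore give
$$
1-|u_k^a|\ge u_j^a-u_k^a\ge\tfrac\kappa2d_k-C(\varrho_n+1/n),
$$
with a deterministic constant $C$.

Let $\mathcal K_n=\{k:d_k\le\frac{4C}\kappa(\varrho_n+1/n)\}$. Outside $\mathcal K_n$ we have $n|a_k|\le g(1-\kappa d_k/4)$. Near $Z^*$ this follows from the last display, and away from $Z^*$ from uniform convergence. This bound is integrable by (9) and (10). By the strong law of large numbers, the neurons outside $\mathcal K_n$ put no limiting mass on $Z^*$. Lemma 8 then identifies their limit.

Finally, $\varrho_n=O_p(n^{-1/d})$, and the expected number of neurons with $d_k\le Rn^{-1/d}$ is $O(R^d)$. Hence $|\mathcal K_n|=O_p(1)$. ∎

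**Proof of Theorem 3.** Stop the flow when a hidden dual first reaches $(1+\Gamma)/2$ in absolute value. Each hidden dual of neuron $k$ has speed at most $B|a_k|\|r\|_1$. Up to the stopping time, the hidden parameters move by $O(1/n)$, so Proposition 9 applies. Its third item shows that the threshold is never reached, and its first item bounds the parameters. The solution is thus global and converges. Lemmas 8 and 10 identify the weak limit points.

Let $d=1$. The function $M_{\lambda^*}(w,\cdot)$ is piecewise affine, with nodes among the $wx_i$ and $\pm B$. Since $|M_{\lambda^*}|<1$ almost everywhere, $Z^*$ consists of nodes at which the adjacent slopes are nonzero. So either $Z^*$ is empty or (11) holds, and item 1 follows from Lemma 11.

A condensate supported on nodes contributes a function that is affine between consecutive inputs. This gives item 2. For item 3, identify $(w,b)$ with $(-w,-b)$ and use $h''=2\rho$. ∎

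**Proof of Theorem 2.** *Item 1.* If the supremum is less than one, then $N=0$ and $\Gamma=0$. By Theorem 3 and Proposition 9, all dual variables stay bounded away from $\pm1$, so training is lazy. Conversely, if $\Delta_n\le C/n$, then $|u_k^a|\le\phi'(C)$. Proposition 9 gives $\|M_{\bar\lambda(t)}\|_\infty\le\phi'(C)<1$ for all $t$.

*Item 2.* By (10), $\|M_{\bar\lambda(t)}\|_\infty<1$ for every $t\in[0,\infty]$. This function is continuous on the compact interval $[0,\infty]$, so item 1 applies.

*Item 3.* Take as inputs the origin and the $2d$ points at distance $B$ from it on the coordinate axes. The functions $T_j(w,b)=(|w_j|-|b|/B)_+$ are positive multiples of
$$
\sigma(Bw_j-b)+\sigma(-Bw_j-b)-2\sigma(-b).
$$
Hence there is a $\lambda$ with $M_\lambda=T_1-\frac1{2d}\sum_{j\ge2}T_j$. We have $M_\lambda\ge-\frac12$ and
$$
1-M_\lambda(w,b)\ge\frac{|b|}{2B}+\frac1{2d}\sum_{j\ge2}|w_j| .
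$$
So (11) holds for $M_\lambda$, with $Z^*$ consisting of the two points where $w_1=\pm1$ and $b=0$. By (9), $g(M_\lambda)$ is integrable.

Choose $z^*\in Z^*$ and set $y=G(\lambda)+\psi(z^*)$. By Lemma 10, $\lambda^*=\lambda$, and every solution of (3) has a condensate of mass $\lambda\cdot(y-G(\lambda))=1$. The same lemma shows that the infimum over functions is not attained.

Suppose $\Delta_n\le\delta$, with $\delta$ small. By (5), the hidden duals are at most $C\delta\le1/2$ in absolute value. The hidden parameters therefore move by at most $C_0/n$, with $C_0$ independent of $\delta$. By Lemma 11, the neurons in $\mathcal K_n$ have total absolute weight at least $1-o(1)$. Consequently,
$$
\limsup_n\mathbb P(\Delta_n\le\delta)\le\limsup_n\mathbb P\big(|\mathcal K_n|\ge1/(2\delta)\big),
$$
and the right side tends to zero with $\delta$. ∎

## C Proof of Theorem 5

The hypothesis gives $\phi^*(\pm1)=I_1(\phi)<\infty$ and $g'(u)\ge c|g(u)|^3$. In this appendix, the constants $c$, $C$ and those in $O(\cdot)$ may depend on $\phi,p,\varepsilon$, but not on $s,\zeta,n$. We fix $s$ large and then let $n\to\infty$. Terms $o(\cdot)$ refer to this last limit and are uniform in time.

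### C.1 Construction of the limits

Write $\psi(b)=\psi(1,b)$ and $M_\lambda(b)=M_\lambda(1,b)$. Put
$$
\psi_0=\psi(0)=(1,0,2),\quad \psi_-=\psi(-2)=(1,2,4),\quad e_\pm=(1,\pm1,-1),
$$
$$
v=(2,-3,-1),\qquad y^\circ=(6,-5,2).
$$
For $-w\le b\le2w$ and $\pm b\ge0$, we have $\psi(w,b)=w\psi_0+be_\pm$. We use these inner products:

| | $\psi_0$ | $e_+$ | $e_-$ | $\psi_-$ | $v$ |
|---|---|---|---|---|---|
| $y^\circ$ | $10$ | $-1$ | $9$ | $4$ | $25$ |
| $v$ | $0$ | $0$ | $6$ | $-8$ | $14$ |

Let $Q=\{\lambda\in P:|M_\lambda(-1)|,|M_\lambda(2)|\le0.97\}$. On $Q$, linear interpolation gives
$$
1-|M_\lambda(b)|\ge0.03\operatorname{dist}(b,\{-2,0\}). \tag{12}
$$
Hence $|g(M_\lambda)|\le\Psi$ on $Q$, where $\Psi(b)=g\big(1-\frac\varepsilon{100}\operatorname{dist}(b,\{-2,0\})\big)$. This function is integrable by (9), so $G$ is bounded and continuous on $Q$.

The limit flow initially has velocity $y-G(\bar\lambda)=sy^\circ+O(1)$. It first reaches $\partial P$ at a time $t_0=\frac1{10s}+O(s^{-2})$, at a point $y^\circ/10+O(1/s)$ of the face $M_\lambda(0)=1$.

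On $[t_0,t_0+s^{-2}]$ it moves by $O(1/s)$, so $|M_{\bar\lambda}|$ can equal one only at $0$. The flow stays on the face, because $M_{\bar\lambda}(0)$ increases whenever it is less than one. Thus $\bar r\cdot\psi_0=0$, and on this interval $N$ and $\bar r=y-G(\bar\lambda)-N\psi_0$ are continuous, with
$$
N=2s+O(1),\qquad \bar r\cdot e_+=s+O(1),\qquad \bar r\cdot e_-=11s+O(1). \tag{13}
$$

Define $U_\zeta=0$ on $[0,t_0]$, and afterwards let
$$
\dot U_\zeta=\begin{cases}N\,\bar r\cdot e_-&\text{while }\zeta+g(U_\zeta)<0,\\ N\,\bar r\cdot e_+&\text{from then on.}\end{cases}
$$
Let $T_\zeta$ be the time at which $U_\zeta$ reaches $1$. By (13), $T_\zeta<t_0+s^{-2}$. The map $\zeta\mapsto T_\zeta$ is continuous, strictly increasing for $\zeta\le0$, and constant for $\zeta\ge0$.

Set $\lambda_\zeta=\bar\lambda(T_\zeta)+\ell_\zeta v$, where $\ell_\zeta=\frac7{40}+O(1/s)$ is chosen so that $M_{\lambda_\zeta}(-2)=-1$. Then $\lambda_\zeta\in Q$. Define $a_\zeta,b_\zeta,A_\zeta$ by
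$$
y-G(\lambda_\zeta)=a_\zeta\psi_0+a_\zeta b_\zeta e_+-A_\zeta\psi_-. \tag{14}
$$
The identity $8y^\circ=63\psi_0+10e_+-25\psi_-$ gives the estimates in item 2 of the theorem. The slope $\lambda_\zeta\cdot e_+=\bar\lambda(T_\zeta)\cdot e_+$ is strictly increasing in $T_\zeta$. It is determined by the absolutely continuous part of $h_\zeta''$ on $(0,2)$, so item 3 follows.

### C.2 Convergence of the network

Consider a subsequence on which $E_n$ holds and $\zeta_n\to\zeta\in\mathbb R$. We show that the trained function converges to $h_\zeta$. Since $\zeta_n$ is tight and $\zeta\mapsto h_\zeta$ is continuous, this proves item 1.

Write $a,w,b$ for the parameters of the leader and $u^a,u^w,u^b$ for their dual variables, so that $nb=\zeta_n+g(u^b)$. From now on, $k$ ranges over the other neurons.

Homogeneity of $\sigma$ gives $w\dot u^w+b\dot u^b=a\dot u^a$. Integrating, we obtain the balance equation
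$$
nu^w+\phi^*(u^w)+\zeta_nu^b+\phi^*(u^b)=\phi^*(u^a).
$$
Since $\phi^*$ is bounded, $u^w=o(1)$ and $w=1+o(1/n)$. Put $\gamma=n(u^a-M_{\lambda_n}(0))$. While $|b|\le1/2$,
$$
\dot\gamma=nb\;r\cdot e_{\operatorname{sign}b}+o(1)\|r\|. \tag{15}
$$

Let $\Sigma=\{y^\circ/10+\ell v:0\le\ell\le7/40\}$ and $t_1=t_0-s^{-2}$. Let $[t_1,\tau_n)$ be the maximal interval on which the solution exists and the following conditions hold:

- **(H1)** $|b|\le1/2$, and the hidden duals of the other neurons are at most $\delta$ in absolute value.
- **(H2)** $\operatorname{dist}(\lambda_n,\Sigma)\le\varepsilon/100$.
- **(H3)** $\gamma\ge-(1+\varepsilon/4)D(\zeta_n)$.

The constant $\delta=\delta(s,\varepsilon)\le1/2$ is chosen in Step 1.

On $[0,t_1]$ the limit flow lies in the interior of $P$. Apply Proposition 9, stopping if a hidden dual reaches $1/2$ in absolute value. It shows that $n$ times each output weight stays bounded, so all hidden duals are $o(1)$ on this interval. By (15), $\gamma(t_1)=-(1+O(1/s))D(\zeta)$. Hence (H1)–(H3) hold strictly at $t_1$.

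**Step 1: Only the leader condenses at $0$.** On $[t_1,\tau_n)$, inequality (5) holds, so $\int\|r\|\le Cs$. With (H1), this gives
$$
|u_k^a-M_{\lambda_n}(\hat b_k)|\le Cs\delta/n.
$$
Choose $\delta$ so that $Cs\delta\le\varepsilon^2/40$, which is at most $\frac\varepsilon4D(\zeta_n)$ on $E_n$. As in Proposition 9, $\|M_{\lambda_n}\|_\infty\le1+o(1)$ and $a_0=o(1)$.

On $\Sigma$, the values of $M_\lambda$ at $-2,-1,0,2$ are $0.4-8\ell$, $0.1-6\ell$, $1$ and $0.8$. So (H2) implies (12) for $\lambda_n$, up to $o(1)$. It also implies
$$
M_{\lambda_n}(0)-M_{\lambda_n}(b')\ge(1-\varepsilon/4)D(b')\qquad(|b'|\le1).
$$
If $|\hat b_k|\le1/4$, then $u_k^a>0$, and (H3) and $E_n$ give
$$
n(1-u_k^a)\ge n(u^a-u_k^a)\ge(1-\tfrac\varepsilon4)D(n\hat b_k)-(1+\tfrac\varepsilon2)D(\zeta_n)\ge\tfrac\varepsilon4D(n\hat b_k).
$$
Let $J=\{k:\hat b_k\le-2+1/s\}$. Combining the last display with (12), we get
$$
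|a_k|\le\Psi(\hat b_k)/n\qquad(k\notin J). \tag{16}
$$
By the strong law of large numbers, these weights have sum $O(1)$, have maximum $o(1)$, and create no limiting atom.

Let $A=-\sum_{k\in J}a_k$. For $k\in J$ we have $u_k^a\le1/2$, and so $a_k\le C/n$. It follows that $A\ge-C$ and $\sum_J|a_k|\le A+C$. The neurons in $J$ therefore contribute $-A\psi_-+O((1+|A|)/s)$ to the training outputs.

The vectors $\psi(b)$ and $\psi_-$ are linearly independent, uniformly for $|b|\le1/2$. Since $\|r\|\le\|y\|$, we conclude that
$$
|a|+|A|\le Cs,\qquad r=sy^\circ-a\psi(b)+A\psi_-+O(1). \tag{17}
$$
In particular, the parameters are bounded. So $\tau_n$ can be finite only if one of (H1)–(H3) becomes an equality.

**Step 2: The leader approaches the barrier at time $T_\zeta$.** Fix $t'\in(t_0,T_\zeta)$. Stop at the earliest of $t'$, $\tau_n$, and the time at which $|u^b|=(1+U_\zeta(t'))/2$. Proposition 9 applies up to this time. Hence $r\to\bar r$ in $L^1$ and $\lambda_n\to\bar\lambda$ uniformly.

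Since $|M_{\bar\lambda}(-2)|<1/2$, the bound (16) extends to $J$. The other neurons thus contribute $G(\bar\lambda)+o(1)$ to the training outputs, and their hidden duals stay $o(1)$. It follows that $a\psi_0=y-r-G(\bar\lambda)+o(1)$, so $a\to N$ in $L^1$.

We have $\dot u^b=a\,r\cdot e$. Here $e=e_\pm$ when $\pm(\zeta_n+g(u^b))>0$, and $e$ is a convex combination of $e_+$ and $e_-$ otherwise. Every uniform limit point of $u^b$ vanishes up to $t_0$ and is strictly increasing afterwards, by (13). It spends no time at the switching level, and therefore equals $U_\zeta$.

Since $g(U_\zeta)\ge0$ and $t'-t_1\le2s^{-2}$, equations (13) and (15) give
$$
\gamma(t)\ge\gamma(t_1)-C|\zeta|/s-o(1)\ge-(1+C'/s)D(\zeta). \tag{18}
$$
None of the stopping conditions becomes an equality, so the stopping time is $t'$.

By a diagonal argument, we can choose $t_n'\to T_\zeta$ with $t_n'<\tau_n$ such that, at $t_n'$, the other hidden duals are $o(1)$, inequality (18) holds, and
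$$
a=2s+O(1),\quad A=O(1),\quad0<b=o(1),\quad u^b=1-o(1),\quad\lambda_n=\bar\lambda(T_\zeta)+o(1).
$$

**Step 3: An invariant region.** We claim that on $[t_n',\tau_n)$,
$$
a\ge1.9s,\qquad a-A\ge1.2s,\qquad0<b\le1/3. \tag{19}
$$
For $0\le b\le1/3$, equation (17) gives
$$
\begin{aligned}
r\cdot\psi(b)&=(10-b)s-(5-2b+3b^2)a+(9-b)A+O(1),\\
r\cdot\psi_-&=4s-(9-b)a+21A+O(1),\\
r\cdot e_+&=-s+(1-3b)a-A+O(1).
\end{aligned}
$$
We check each part of the boundary of (19).

- If $a=1.9s$, then $r\cdot\psi(b)\ge s/6-O(1)>0$, so $\dot a>0$.
- If $a-A=1.2s$, then $A\ge0.7s$ and again $r\cdot\psi(b)\ge cs$. Also $r\cdot\psi_-\ge12A-6.8s-O(1)\ge s$. For $k\in J$ we have $r\cdot\psi(z_k)=r\cdot\psi_-+O(1)>0$. So $\dot a>0$ and $\dot A\le0$.
- If $b=1/3$, then $r\cdot e_+\le-s+O(1)$, so $\dot b<0$.
- Since $a\le Cs$, there is $b_0>0$, independent of $s$, such that $r\cdot e_+\ge0.1s$ whenever $0<b\le b_0$. There $\dot b>0$.

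This proves (19). While $b\le b_0$, we have $\dot u^b\ge0.19s^2$. Since $u^b(t_n')=1-o(1)$ and $u^b<1$, this can last only for a time $o(1)$. During that time, $\lambda_n$ and the other hidden duals change by $o(1)$, and $\gamma$ decreases by at most $o(1)$.

Hence $b$ reaches $b_0$ at a time $T_n<\tau_n$ with $T_n\to T_\zeta$. By the last boundary estimate, $b\ge b_0$ on $[T_n,\tau_n)$.

**Step 4: Two components of $\lambda_n$ freeze.** Let $\Pi$ be the orthogonal projection onto $v^\perp=\operatorname{span}(\psi_0,e_+)$. On $[T_n,\tau_n)$, we have $g(u^a)\ge ns$ and $g(u^b)\ge nb_0/2$. The terms of (7) belonging to $a$ and $b$ then give $H\succeq cn^2s^2\Pi$. Since $\frac d{dt}\|r\|=-r^THr/\|r\|$,
$$
\int_{T_n}^{\tau_n}\frac{\|\Pi r\|^2}{\|r\|}\le\frac C{n^2s}.
$$
On any interval $I\subset[0,\tau_n)$, inequality (5) implies
$$
\Big(\int_I\|r\|\Big)^2=2\int_I\|r(t)\|\int_{I\cap(t,\infty)}\|r\|\;dt\le\frac2c\int_I\|r\|^2. \tag{20}
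$$
By (6), $\int_0^{\tau_n}\|r\|^2\le Cs$, so $\int_0^{\tau_n}\|r\|\le C\sqrt s$. The Cauchy–Schwarz inequality now gives
$$
\int_{T_n}^{\tau_n}\|\Pi r\|\le Cs^{-1/4}/n .
$$
By (15), $\gamma$ changes by at most $Cs^{-1/4}+o(1)$ after $T_n$. Since $D(\zeta)\ge\varepsilon/10$, condition (H3) holds with a positive margin for large $s$. Moreover,
$$
\lambda_n(t)=\bar\lambda(T_\zeta)+\ell_n(t)v+o(1),\qquad\ell_n(T_n)=0,\qquad14\,\dot\ell_n=r\cdot v=25s-8A+O(1).
$$

**Step 5: The remaining component.** Because $M_{\lambda_n}(-2)\ge-1-o(1)$, we have $\ell_n\le\ell_\zeta+o(1)$. Condition (H2) gives $\ell_n\ge-0.01$.

Fix a small $\eta>0$. Let $S_n$ be the first time at which $\ell_n=\ell_\zeta-\eta$, or $\tau_n$ if there is none. On $[T_n,S_n)$, the value $|M_{\lambda_n}(-2)|$ is bounded away from one, so (16) extends to $J$. On this interval, $A=O(1)$, $\dot\ell_n\ge s$, and the other hidden duals change by $o(1)$.

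To handle later times, extend $\phi^*$ by the constant $\phi^*(1)$ outside $[-1,1]$. Define
$$
W(\ell)=y\cdot\lambda-\int\phi^*(M_\lambda)\,d\mu\qquad\text{at }\lambda=\bar\lambda(T_\zeta)+\ell v .
$$
This function is continuous. On $[-0.01,\ell_\zeta]$ it is increasing, with $W'=v\cdot(y-G(\lambda))=25s+O(1)$. The extended $\phi^*$ is bounded and uniformly continuous, so (6) gives, for $S_n\le t<\tau_n$,
$$
\int_{S_n}^t\|r\|^2=W(\ell_n(t))-W(\ell_\zeta-\eta)+o(1)\le Cs\eta+o(1).
$$
By (20), $\int_{S_n}^{\tau_n}\|r\|\le C\sqrt{s\eta}+o(1)$.

All output weights are $O(s)$ and $\eta$ is arbitrary. Therefore the other hidden duals are $o(1)$ throughout $[0,\tau_n)$, and $-o(1)\le\ell_n\le\ell_\zeta+o(1)$. In particular, $\operatorname{dist}(\lambda_n,\Sigma)=O(1/s)$.

Conditions (H1)–(H3) all hold with positive margins, so $\tau_n=\infty$ and the flow converges. Since $\dot\ell_n\ge s$ before $S_n$, the time $S_n$ is finite. Letting $\eta\to0$ gives $\lambda_n(\infty)\to\lambda_\zeta$.

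**Step 6: Identification.** Apply Lemma 8 to the other neurons at $t=\infty$. Each of their weak limit points is $g(M_{\lambda_\zeta})\mu$ plus atoms at $-2$ and $0$. The atom at $0$ is excluded by (16).

The network interpolates the data, and $\psi_0,e_+,\psi_-$ form a basis of $\mathbb R^3$. Comparison with (14) gives $a(\infty)\to a_\zeta$, $b(\infty)\to b_\zeta$, and mass $-A_\zeta$ at $-2$. Hence the trained function converges uniformly to $h_\zeta$ on $[-2,2]$. This proves items 1 and 2.

Finally, take two disjoint compact intervals of positive length in $(-\infty,-\varepsilon]$. For each, the event that $E_n$ holds and $\zeta_n$ lies in the interval has positive limiting probability. By item 3, the corresponding sets of functions $h_\zeta$ are disjoint and compact. A deterministic limit is therefore impossible. ∎

## D Proof of Proposition 6

We first show that $\Gamma$ is upper semicontinuous. Let $y_j\to y$. Monotonicity of $\partial F$ gives $\|\bar\lambda_j(t)-\bar\lambda(t)\|\le t\|y_j-y\|$. By (8) and lower semicontinuity of $F$, the residuals converge strongly in $L^2_{\rm loc}$, and hence almost everywhere along a subsequence. Since
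$$
N=\bar\lambda\cdot(y-\bar r)-\int M_{\bar\lambda}\,g(M_{\bar\lambda})\,d\mu ,
$$
Fatou's lemma gives $\limsup_jN_j\le N$ almost everywhere. The $N_j$ are uniformly bounded and the residuals decay exponentially at a common rate. Hence $\limsup_j\Gamma(y_j)\le\Gamma(y)$.

Now identify $(w,b)$ with $(-w,-b)$ and put
$$
\lambda^\circ=\frac{(1,-4,1)}{2B}=\frac{5\psi(0)-2\psi(B)-2\psi(-B)}{2B^2},
$$
so that $M_{\lambda^\circ}(b)=1-2|b|/B$. On the convex set $Q'=\{\lambda\in P:M_\lambda(\pm B)\le0\le M_\lambda(0)\}$, we have
$$
1-|M_\lambda(b)|\ge\operatorname{dist}(b,\{0,\pm B\})/B .
$$
By (9), $G$ is bounded and continuous on $Q'$. Extend it to $\mathbb R^3$ by composing with the projection onto $Q'$.

For large $s$, consider the map on continuous paths over $[0,1/s]$ given by
$$
\lambda(\cdot)\longmapsto\Big(t\mapsto t\,y_\lambda-\int_0^tG(\lambda)\Big),\qquad y_\lambda=s\lambda^\circ+s\int_0^{1/s}G(\lambda).
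$$
It is continuous and has relatively compact range, so Schauder's theorem gives a fixed point. With $y=y_\lambda$, this path satisfies
$$
\dot\lambda=y-G(\lambda)=s\lambda^\circ+O(1),\qquad\lambda(0)=0,\qquad\lambda(1/s)=\lambda^\circ .
$$
The values $M_\lambda(0)$ and $M_\lambda(\pm B)$ are strictly monotone in time. Before time $1/s$, the path therefore lies in $Q'$ and in the interior of $P$.

The vector $y-G(\lambda^\circ)=s\lambda^\circ+O(1)$ has a positive coefficient on $\psi(0)$ and negative coefficients on $\psi(\pm B)$. So $y$ lies in the interior of $\mathcal Y(\lambda^\circ)$. The path, held constant after time $1/s$, is thus the limit flow. It has $N=0$ before that time and $\bar r=0$ afterwards, so $\Gamma(y)=0$.

For all labels near $y$, we have $\Gamma<1$ and $\lambda^*=\lambda^\circ$. The atom at $0$ has mass $5s/(2B^2)+O(1)$, and the jump in slope is twice this mass. Taking $s$ large completes the proof. ∎
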